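# Exact and Approximate Maximum Likelihood Extensions of Scoring Rules to Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Conitzer extended voting rules from linear orders to partial orders by means of pairwise scoring rules and maximum likelihood estimators (MLEs) of pairwise-independent models. They left a gap between their necessary and sufficient conditions. We close it for $m\ge3$ alternatives and any finite outcome space: a rule has an extension of either kind if and only if it is an outcome scoring rule based on the generalized weighted majority graph (GWMG). Neither neutrality nor non-imposition is needed.

We then show that this characterization is robust. Suppose that an outcome scoring rule differs from some GWMG-based rule on a fraction $\varepsilon$ of the profiles of $n$ linear orders, where $n$ is at least $m^{12}$ and exceeds an absolute constant. Then it differs from the MLE of some pairwise-independent model on a fraction of at most $6\varepsilon+e^{-n^{1/6}}$. Finally, we show that the approximating model can inherit weak neutrality when $n$ is large enough in terms of $m$, and that polynomially many voters do not suffice for this.

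## 1 Introduction

Most voting rules are defined for voters who rank all the alternatives. When voters leave some pairs uncompared, the rule has to be extended, and statistics offers a way to choose the extension. We first explain the rule as the maximum likelihood estimator (MLE) of a noise model, and then apply the same model to the incomplete votes. Kemeny's rule has such an explanation in Condorcet's model [15]. For linear orders, Conitzer and Sandholm [3] determined which common rules are MLEs, and Conitzer, Rognlie and Xia [2] identified the neutral MLEs for rankings with the neutral ranking scoring rules.

Xia and Conitzer [13] developed this approach for partial orders, using *pairwise-independent models* and the associated *pairwise scoring rules*. Their Theorem 3 says that an outcome scoring rule extends to a pairwise scoring rule if it is based on the weighted majority graph (WMG) and satisfies non-imposition. If its scores are also weakly neutral, their Theorem 1 makes the extension an MLE. Their necessary condition is weaker: the rule must be an outcome scoring rule based on the *generalized* weighted majority graph (GWMG), which allows it to use the number of voters as well as the majority margins. They asked how to close this gap.

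Dependence on pairwise information has also been studied in other ways. Saari [12] and Daugherty et al. [5] split profiles into a part that pairwise counts detect and an orthogonal part that they miss, and Crisman [4] applied such decompositions to neutral ranking scoring rules. Ding, Holliday and Pacuit [6] axiomatized the WMG-based rules. To our knowledge, this work does not settle the extension question, nor does it treat rules that are only approximately determined by pairwise counts.

In this paper, we first prove that the necessary condition is sufficient, both for an extension to a pairwise scoring rule and for an extension to an MLE (Theorem 1). We then weaken the condition to an approximate one, in the spirit of quantitative versions of Arrow's theorem [11]. Suppose that the $n$ votes are independent and uniform, and that some function of the GWMG predicts the winners of an outcome scoring rule with error probability $\varepsilon$. If $n\ge\max\{n_0,m^{12}\}$, where $n_0$ is an absolute constant, then the MLE of a pairwise-independent model predicts them with error probability at most $6\varepsilon+e^{-n^{1/6}}$ (Theorem 2). The bound depends on neither the number of outcomes nor the scores, and it applies even when most of the $m!$ possible votes are never cast. For fixed $m$ and large $n$, we lower the factor to nearly 2 and preserve weak neutrality (Theorem 3).

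As an illustration, consider a hiring committee that selects a shortlist from full rankings by maximum likelihood, under a model with arbitrary dependence among the comparisons in each vote. If pairwise counts always determine its decision, it can adopt a pairwise-independent model, and so accept partial orders, without changing any decision on full rankings. If they determine its decision on most profiles and there are enough voters, it can do so while changing few decisions.

## 2 Preliminaries

We use the framework of [13]. Let $\mathcal X=\{c_1,\dots,c_m\}$ be the set of *alternatives*, with $m\ge3$, and let $d=\binom m2$. Let $\mathcal O$ be a finite nonempty set of *outcomes*, and let $L(\mathcal X)$ be the set of linear orders on $\mathcal X$. A *profile* is a nonempty list of votes, which are linear orders unless we say otherwise. A *rule* maps profiles to subsets of $\mathcal O$. A rule on profiles of partial orders *extends* its restriction to profiles of linear orders.

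We represent a profile by its vector of vote counts in $E=\mathbb R^{L(\mathcal X)}$, so that a single vote is a basis vector. For $i<j$, let $\tau_{ij}(V)$ be $1$ if $c_i\succ_Vc_j$ and $-1$ otherwise. For $h\in E$, put
$$\nu(h)=\sum_Vh(V),\qquad \tau(h)=\sum_Vh(V)\tau(V)\in\mathbb R^d,\qquad T(h)=(\nu(h),\tau(h)).$$
A rule is *WMG-based* if its value at $P$ depends only on the margins $\tau(P)$. It is *GWMG-based* if its value depends only on $T(P)$. Let $N=\ker T$. We call a linear functional on $E$ *pairwise* if it vanishes on $N$, or equivalently, if it has the form $a_0\nu+\langle a,\tau\rangle$.

For a distribution $\mu$ on $L(\mathcal X)$, let $\Delta_n^\mu(r,r')$ be the probability that $r(P)\ne r'(P)$ when $P$ consists of $n$ independent votes drawn from $\mu$. This compares the entire sets of winners. We omit $\mu$ when it is uniform. The Euclidean norm is written $|\cdot|$.

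### Scores and Noise Models

A function $s^*:L(\mathcal X)\times\mathcal O\to\mathbb R$ gives linear functionals $s^*_o(h)=\sum_Vh(V)s^*(V,o)$ and an *outcome scoring rule* $r(h)=\arg\max_os^*_o(h)$. We use this formula for all $h\in E$. Two facts follow immediately.

* For every $S\subseteq\mathcal O$, the set $\{h:r(h)=S\}$ is convex.
* For every $z\in E$, we have $r(h)\subseteq r(z)$ for all $h$ close enough to $z$. We call this *semicontinuity*.

A *pairwise scoring function* assigns a real number $s(c\succ c',o)$ to each ordered pair of distinct alternatives and each outcome. For a partial order $W$, the score $s(W,o)$ is the sum of these numbers over the comparisons in $W$. The *pairwise scoring rule* $r_s$ selects the outcomes with the greatest total score.

A *pairwise-independent model* $\pi$ specifies, for each $o$ and each $i<j$, positive probabilities $\pi(c_i\succ c_j|o)$, $\pi(c_j\succ c_i|o)$ and $\pi(c_i\sim c_j|o)$ that sum to 1. Here $\sim$ denotes incomparability. The likelihood of a profile of partial orders is the product of the relevant probabilities over all pairs and voters, and $\mathrm{MLE}_\pi$ selects the outcomes that maximize it. As in [13], the model also gives positive probability to intransitive relations.

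The function $s^*$ is *weakly neutral* if for all $o,o'$ there is a permutation $M$ of $\mathcal X$ with $s^*(V,o)=s^*(M(V),o')$ for all $V$. Weak neutrality of $s$ and of $\pi$ is defined in the same way, with a comparison $c\succ c'$ in place of $V$.

## 3 Rules That Extend to Partial Orders

We begin by reducing the construction of a model to the construction of pairwise functionals. The passage from scores to probabilities below comes from [13, Theorem 1]. We add a step that equalizes the normalizing constants without using symmetry.

**Lemma 1** *Let $(\ell_o)_{o\in\mathcal O}$ be pairwise functionals. There are a pairwise scoring function $s$ and a pairwise-independent model $\pi$ such that $s(V,o)=\ell_o(V)$ for all linear orders $V$, and $r_s=\mathrm{MLE}_\pi$ on all profiles of partial orders. If $(V,o)\mapsto\ell_o(V)$ is weakly neutral, then $s$ and $\pi$ can be chosen weakly neutral.*

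**Proof:** Write $\ell_o=a_0\nu+\langle a,\tau\rangle$. For $i<j$, set $s(c_i\succ c_j,o)=a_0/d+a_{ij}$ and $s(c_j\succ c_i,o)=a_0/d-a_{ij}$. Give the three states of this pair probabilities proportional to $e^{s(c_i\succ c_j,o)}$, $e^{s(c_j\succ c_i,o)}$ and $1$. Then $\pi(W|o)=e^{s(W,o)}/Z_o$, where
$$Z_o=\prod_{i<j}\bigl(1+e^{s(c_i\succ c_j,o)}+e^{s(c_j\succ c_i,o)}\bigr).$$
It suffices to make $Z_o$ independent of $o$.

The number $a_0$ is the mean of $\ell_o$ over $L(\mathcal X)$, and $2a_{ij}$ is the change in $\ell_o$ when $c_i$ moves from just below $c_j$ to just above it. Hence the construction commutes with permutations of $\mathcal X$. In the weakly neutral case, $s$ and $\pi$ are therefore weakly neutral, and the $Z_o$ are already equal.

In general, add $\lambda_o$ to both scores of the pair $\{c_1,c_2\}$ under $o$, and subtract $\lambda_o$ from both scores of $\{c_1,c_3\}$. No linear order changes its score. The constant $Z_o$ is continuous in $\lambda_o$ and tends to infinity with it. We can thus raise all the $Z_o$ to a common value. □

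**Theorem 1** *For a rule $r$ on profiles of linear orders, the following are equivalent.*

*(a) $r$ is a GWMG-based outcome scoring rule.*

*(b) $r$ extends to a pairwise scoring rule $r_s$.*

*(c) $r$ extends to the MLE of a pairwise-independent model $\pi$.*

*When these hold, we can arrange that $r_s=\mathrm{MLE}_\pi$ on all profiles of partial orders. If $r$ has a weakly neutral scoring function, we can also make $s$ and $\pi$ weakly neutral.*

**Proof:** On linear orders, both $s(\cdot,o)$ and $\ln\pi(\cdot|o)$ define pairwise functionals. So (b) and (c) each imply (a); the first implication is [13, Proposition 5].

Assume (a), with scoring function $s^*$. By Lemma 1, it suffices to represent $r$ by pairwise functionals. Let $K$ be the nonnegative orthant of $E$. Clearing denominators shows that $r(h)=r(h')$ whenever $h,h'\in K$ are rational and $T(h)=T(h')$. Let $\mathcal O^\circ$ be the set of outcomes that belong to $r(z)$ for some $z$ in the interior of $K$.

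**Claim 1** *The functionals $s^*_o$, for $o\in\mathcal O^\circ$, have the same restriction to $N$.*

*Proof.* Let $z$ be interior to $K$ and let $v\in N$ be rational. Suppose that $s^*_o(v)$ is not constant over $o\in r(z)$. For small rational $\eta>0$, the points $z\pm\eta v$ are interior, and their winners are the members of $r(z)$ that maximize and minimize $s^*_o(v)$, respectively. These two sets are disjoint. By semicontinuity, $r(h+\eta v)$ and $r(h-\eta v)$ are also disjoint for rational $h$ near $z$. This is impossible, because $T(h+\eta v)=T(h-\eta v)$.

Rational vectors span $N$, so the scores of all members of $r(z)$ have a common restriction to $N$. By semicontinuity, this restriction is a locally constant function of $z$. The interior of $K$ is connected, so the function is constant. ◇

Suppose first that $s^*$ is weakly neutral. All outcomes tie at the profile containing each linear order once, so $\mathcal O^\circ=\mathcal O$. Let $\Pi$ be the orthogonal projection onto $N^\perp$. By Claim 1, $s^*_o(h-\Pi h)$ does not depend on $o$, so the pairwise functionals $s^*_o\circ\Pi$ represent $r$. They are weakly neutral, because permutations of $\mathcal X$ act orthogonally on $E$ and preserve $N$, and so commute with $\Pi$.

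In the general case, subtract the score of one fixed member of $\mathcal O^\circ$ from all scores. Now $\ell_o=s^*_o$ is pairwise for every $o\in\mathcal O^\circ$. Let $F=\max_{o\in\mathcal O}s^*_o\ge0$. By continuity, this maximum is attained in $\mathcal O^\circ$ at every point of $K$. The other outcomes may still win on the boundary of $K$, and their scores need not be pairwise. We replace these scores.

**Claim 2** *For each $o\notin\mathcal O^\circ$ there is a pairwise functional $\ell_o$ such that $\ell_o(P)\le F(P)$ for every profile $P$, with equality exactly when $o\in r(P)$.*

*Proof.* If $o$ wins at no profile, take $\ell_o=-\nu$. Otherwise, consider the finitely many pairs $(\operatorname{supp}P,r(P))$ with $o\in r(P)$. Choose one profile for each pair, and let $P_o$ be their sum. Then $r(P_o)$ is the intersection of their winner sets, and it contains $o$. Put $S=\operatorname{supp}P_o$ and $B=r(P_o)\cap\mathcal O^\circ\neq\emptyset$. We show that
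$$o\in r(P)\iff \operatorname{supp}P\subseteq S\ \text{ and }\ B\subseteq r(P).\tag{1}$$
The forward implication holds by construction. For the converse, take $\eta>0$ small enough that $h=P_o-\eta P$ lies in $K$ and $r(h)\subseteq r(P_o)$. Some $o'\in B$ wins at $h$. Since $o$ and $o'$ tie at $P_o$, the inequality $s^*_o(h)\le s^*_{o'}(h)$ gives $s^*_o(P)\ge s^*_{o'}(P)=F(P)$. This proves (1).

Next, maximize $\sum_{V\notin S}h(V)$ over the polytope $\{h\in K:T(h)=T(P_o)\}$. Its vertices are rational, so $o$ wins at each of them, and by (1) they are supported in $S$. The optimum is therefore 0. Linear programming duality gives a pairwise functional $\phi$ with $\phi(V)\ge1$ for $V\notin S$, $\phi(V)\ge0$ for $V\in S$, and $\phi(P_o)=0$. The last condition forces $\phi(V)=0$ on $S$. By (1), the functional
$$\ell_o=\frac1{|B|}\sum_{o'\in B}s^*_{o'}-\phi$$
has the required properties. ◇

We now have $\arg\max_o\ell_o(P)=r(P)$ for every profile $P$. □

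The gap closed by Theorem 1 contains simple rules. For example, modify Borda by giving a status quo alternative $c_1$ an extra half point per voter. This rule satisfies (a). It is not WMG-based, because adding enough pairs of opposite votes to any profile makes $c_1$ the only winner.

The equivalence of (b) and (c) concerns restrictions to linear orders. On partial orders, a pairwise scoring rule need not be the MLE of a pairwise-independent model. Let every comparison score 1 for $o_1$ and 0 for $o_2$. A model for this rule must make the empty order equally likely under both outcomes. Votes with a single comparison then force every ratio $\pi(c\succ c'|o)/\pi(c\sim c'|o)$ to be larger under $o_1$. This makes the empty order less likely under $o_1$, a contradiction.

## 4 Rules That Are Almost Based on the GWMG

We now assume only that the GWMG determines the winners on most profiles. In the next theorem, the predictor $f$ need not be a scoring rule or satisfy any further axiom.

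**Theorem 2** *There is an absolute constant $n_0$ such that the following holds whenever $n\ge\max\{n_0,m^{12}\}$. For every finite outcome space, every outcome scoring rule $r$ and every GWMG-based rule $f$, there is a pairwise-independent model $\pi$ with*
$$\Delta_n(r,\mathrm{MLE}_\pi)\le6\,\Delta_n(r,f)+e^{-n^{1/6}}.$$
*The model may depend on $n$, and its MLE is a pairwise scoring rule.*

The plan is to assign to each margin vector $y$ a fractional profile that depends affinely on $y$. Applying $r$ to this profile gives a pairwise scoring rule. We place the fractional profile so centrally among profiles with margins $y$ that any convex set missing it also misses a constant fraction of them. The use of convexity and separation for scoring rules goes back to Young [14]. The counting step uses exponential tilting and Fourier inversion, following the method of Barvinok and Hartigan [1]. Local limit theorems for margins with fixed $m$ have been used in [9].

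**Proof:** Let $\varepsilon=\Delta_n(r,f)$, and write $f(y)$ for the value of $f$ on $n$-voter profiles with margins $y$. Asymptotic notation refers to $n\to\infty$. It is uniform in $m\le n^{1/12}$ and in all other data. Note that $d\le n^{1/6}/2$.

Let $\Gamma=\mathbb E[\tau(V)\tau(V)^\top]$ for a uniform vote $V$; this matrix is well known (see [8]). Comparisons of disjoint pairs are independent, and the comparisons of one alternative with two others have correlation $1/3$. With the conventions $a_{ji}=-a_{ij}$ and $a_{ii}=0$, this gives
$$a^\top\Gamma a=\tfrac13|a|^2+\tfrac13\sum_i\Bigl(\sum_ja_{ij}\Bigr)^2.$$
Thus $\Gamma\succeq I/3$. Put
$$\|y\|^2=y^\top(n\Gamma)^{-1}y,\qquad R=4n^{1/12},\qquad g=\lceil n^{3/5}\rceil.$$
A margin vector $y$ of an $n$-voter profile is *typical* if $\|y\|\le R$.

*Step 1: two options for each voter.* Draw $V_1^+,\dots,V_n^+$ independently and uniformly. For $l\le g$, obtain $V_l^-$ from $V_l^+$ by swapping the top two alternatives. For $l>g$, let $V_l^-$ be the reverse of $V_l^+$. We call this list of pairs a *frame* $\omega$. For $x\in\mathbb R^n$, define
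$$h_\omega(x)=\sum_l\Bigl(\frac{1+x_l}2V_l^++\frac{1-x_l}2V_l^-\Bigr)\in E.$$
If $x$ is uniform on $\{\pm1\}^n$ and independent of $\omega$, then $h_\omega(x)$ is a profile of $n$ independent uniform votes.

We have $\tau(h_\omega(x))=b+Ux$, where $b$ and the columns $u_l$ of $U$ are
$$b=\sum_{l\le g}\frac{\tau(V_l^+)+\tau(V_l^-)}2,\qquad u_l=\frac{\tau(V_l^+)-\tau(V_l^-)}2.$$
For $l\le g$, the column $u_l$ is a uniformly chosen coordinate vector, up to sign. For $l>g$, it equals $\tau(V_l^+)$. Let $A=UU^\top$. A frame is *good* if:

(i) each coordinate vector occurs, up to sign, at least $n^{2/5}$ times among the columns of $U$;

(ii) $\|b\|\le R\sqrt{g/n}$;

(iii) $(1-3n^{-1/5})\,n\Gamma\preceq A\preceq(1+3n^{-1/5})\,n\Gamma$.

We show that
$$\delta:=\Pr[\omega\text{ is not good, or }b+Ux\text{ is not typical}]=o\bigl(e^{-n^{1/6}}\bigr).\tag{2}$$
Since $g/d\ge2n^{2/5}$, Chernoff's bound shows that (i) fails with probability at most $de^{-n^{2/5}/4}$.

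For (iii), write $A-n\Gamma=\sum_l(u_lu_l^\top-\Gamma)$. The first $g$ terms contribute at most $2g$ in absolute value to each entry. By Hoeffding's inequality, the other terms contribute at most $g$ to every entry, except with probability at most $2d^2e^{-n^{1/5}/2}$. The operator norm is then at most $3gd\le n^{4/5}$, which implies (iii).

Both $b$ and $b+Ux$ are sums of $j$ independent centered vectors $\xi_l$ with $|\xi_l|\le\sqrt d$ and covariance at most $\Gamma$, where $j=g$ and $j=n$ respectively. For $b$, the covariance bound follows from convexity of the square. For a unit vector $v$, the variable $\langle v,\Gamma^{-1/2}\xi_l\rangle$ has variance at most 1 and absolute value at most $\sqrt{3d}$. Apply Bernstein's inequality at each point of a $1/2$-net of the unit sphere with at most $5^d$ points. This gives
$$\Pr\Bigl[\bigl\|\textstyle\sum_l\xi_l\bigr\|>R\sqrt{j/n}\Bigr]\le5^d\exp\Bigl(-\frac{R^2/8}{1+R\sqrt{3d/j}/6}\Bigr).$$
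Here $R\sqrt{d/j}=o(1)$, $R^2/8=2n^{1/6}$ and $d\ln5\le0.81n^{1/6}$. This proves (2).

*Step 2: the fractional profile.* For a good frame, define the affine map
$$t(y)=U^\top A^{-1}(y-b).$$
The vector $t=t(y)$ satisfies $b+Ut=y$ and is orthogonal to $\ker U$. For typical $y$, conditions (ii) and (iii) give
$$|t|^2=(y-b)^\top A^{-1}(y-b)=\|y\|^2+o(1),\qquad\det A=(1+o(1))\det(n\Gamma),\tag{3}$$
because $R^2n^{-1/5}$ and $dn^{-1/5}$ tend to 0. Also $A\succeq nI/4$, so for every $\theta\in\mathbb R^d$,
$$|\langle\theta,u_l\rangle|\le\sqrt d\,|\theta|\le2n^{-5/12}(\theta^\top A\theta)^{1/2}.\tag{4}$$
Taking $\theta=A^{-1}(y-b)$ shows that $\max_l|t_l|=O(n^{-1/3})$.

In the next two claims, the frame is fixed and $x$ is uniform on $\{\pm1\}^n$. In Claim 3 and its proof only, $\pi$ denotes the usual numerical constant.

**Claim 3** *Let $p(y)=(2/\pi)^{d/2}\det(n\Gamma)^{-1/2}e^{-\|y\|^2/2}$. For every good frame, typical $y$, and $w\in\ker U$ with $|w|\le1$,*
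$$\mathbb E\bigl[e^{\langle w,x\rangle}\mathbf 1\{b+Ux=y\}\bigr]=(1+o(1))\,p(y)\prod_l\cosh w_l.$$

*Proof.* Let $z=t+w$. Then $b+Uz=y$, $|z|^2=O(n^{1/6})$ and $\max_l|z_l|\le2$. Let $\Pr_z$ be the product distribution on $\{\pm1\}^n$ with probabilities proportional to $e^{\langle z,x\rangle}$. Its coordinates have means $\tanh z_l$. If $Ux=Uz$, then $\langle t,x\rangle=|t|^2$. So the expectation in the claim equals
$$e^{-|t|^2}\Bigl(\prod_l\cosh z_l\Bigr)\Pr\nolimits_z[Ux=Uz].\tag{5}$$
Taylor expansion gives
$$\ln\cosh(w_l+t_l)=\ln\cosh w_l+t_lw_l+t_l^2/2+O\bigl(|t_l|(w_l^2+t_l^2)\bigr).$$
The errors sum to $O(n^{-1/6})$, and $\langle t,w\rangle=0$. The first two factors in (5) therefore have product $(1+o(1))e^{-|t|^2/2}\prod_l\cosh w_l$.

Every margin of an $n$-voter profile has the parity of $n$, so $U(x-z)\in2\mathbb Z^d$. Let $D=[-\pi/2,\pi/2]^d$ and $\alpha_l=\langle\theta,u_l\rangle$. Fourier inversion gives
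$$\Pr\nolimits_z[Ux=Uz]=\pi^{-d}\int_D\Phi(\theta)\,d\theta,\qquad\Phi(\theta)=\prod_l\mathbb E_z\,e^{\mathrm i\alpha_l(x_l-z_l)}.$$
Put $q=\theta^\top A\theta=\sum_l\alpha_l^2$ and
$$J=\int_{\mathbb R^d}e^{-q/2}\,d\theta=(2\pi)^{d/2}(\det A)^{-1/2}.$$
By (3), it remains to show that $\int_D\Phi=(1+o(1))J$. Since $\operatorname{tr}A\le nd$, we have $J\ge n^{-d/2}$.

The $l$th factor of $\Phi$ has squared modulus $1-\sin^2\alpha_l/\cosh^2z_l$. Its modulus is thus always at most 1. When $|\alpha_l|\le\pi/2$, it is at most $e^{-\kappa\alpha_l^2}$, for an absolute constant $\kappa\in(0,1/2)$. We split $D$ into three regions.

* Suppose that $|\theta|>d^{-1/2}$. The columns in (i) give $|\Phi|\le e^{-\kappa n^{2/5}|\theta|^2}\le e^{-\kappa n^{7/30}}$. The region has volume at most $\pi^d$, and $d\ln n=o(n^{7/30})$. It contributes $o(J)$.

* Suppose that $|\theta|\le d^{-1/2}$ and $q>n^{1/5}$. Every $|\alpha_l|$ is at most 1, so $|\Phi|\le e^{-\kappa q}$. Moreover,
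$$\int_{q>n^{1/5}}e^{-\kappa q}\,d\theta\le e^{-\kappa n^{1/5}/2}\kappa^{-d/2}J=o(J).$$
The same bound applies to the integral of $e^{-q/2}$ over $q>n^{1/5}$.

* Suppose that $q\le n^{1/5}$. By (4), this entire ellipsoid lies in the ball $|\theta|\le d^{-1/2}$, and on it $\max_l|\alpha_l|=O(n^{-19/60})$. The logarithm of the $l$th factor is
$$\mathrm i\alpha_l(\tanh z_l-z_l)-\tfrac12(1-\tanh^2z_l)\alpha_l^2+O(|\alpha_l|^3)=-\tfrac12\alpha_l^2+O\bigl(|\alpha_l|(z_l^2+\alpha_l^2)\bigr).$$
The errors sum to $O(n^{-19/60}n^{1/5})=o(1)$. Hence $\Phi=(1+o(1))e^{-q/2}$ here, and the region contributes $(1+o(1))J$. ◇

**Claim 4** *For every good frame, typical $y$, and unit vector $w\in\ker U$,*
$$\Pr[\langle w,x\rangle>0\mid b+Ux=y]\ge1/4-o(1).$$

*Proof.* Let $S=\langle w,x\rangle$, without conditioning. We first check that $\Pr[S\ge0.1]\ge1/4$; sharper bounds of this kind appear in [7]. If some $|w_l|>0.1$, flipping $x_l$ moves $S$ by more than $0.2$. Then $\Pr[|S|<0.1]\le1/2$, and the bound follows by symmetry. Otherwise $\sum_l|w_l|^3\le0.1$, and the Berry–Esseen inequality, with constant 1, gives $\Pr[S\ge0.1]\ge0.46-0.1$.

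Let $S'$ have the distribution of $S$ given $b+Ux=y$. Applying Claim 3 to $\lambda w$ and to $0$ gives
$$\mathbb Ee^{\lambda S'}=(1+o(1))\,\mathbb Ee^{\lambda S}\le(1+o(1))e^{1/2}\qquad(|\lambda|\le1).$$
Suppose that the claim fails. Then there are $\eta>0$ and a sequence of instances with $n\to\infty$ along which $\Pr[S'>0]\le1/4-\eta$. The displayed bound lets us pass to a subsequence along which both $S$ and $S'$ converge in distribution. By uniform integrability, the two limits have the same moment generating function on $(-1,1)$. They therefore have the same distribution, say that of $S_\infty$. The portmanteau theorem now gives
$$\liminf\Pr[S'>0]\ge\Pr[S_\infty>0]\ge\Pr[S_\infty\ge0.1]\ge\limsup\Pr[S\ge0.1]\ge1/4,$$
a contradiction. ◇

*Step 3: the model.* The probability that $r$ and $f$ differ at $h_\omega(x)$, averaged over all frames, is $\varepsilon$. We can therefore fix a good frame $\omega^*$ for which this probability is at most $\varepsilon/(1-\delta)$. Let $t(y)$ be its affine map.

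For each outcome $o$, the function $y\mapsto s^*_o(h_{\omega^*}(t(y)))$ is affine, say $\beta_o+\langle a_o,y\rangle$. Apply Lemma 1 to $\ell_o=(\beta_o/n)\nu+\langle a_o,\tau\rangle$. The resulting model satisfies
$$\mathrm{MLE}_\pi(P)=r\bigl(h_{\omega^*}(t(\tau(P)))\bigr)$$
for every $n$-voter profile $P$.

Let $\mathcal B$ be the set of typical $y$ at which this rule differs from $f$. For $y\in\mathcal B$, the set
$$C=\{x\in t(y)+\ker U:\ r(h_{\omega^*}(x))=f(y)\}$$
is convex and does not contain $t(y)$. By separation, some unit vector $w\in\ker U$ satisfies $\langle w,x\rangle\le\langle w,t(y)\rangle=0$ on $C$. So $r$ and $f$ differ at $h_{\omega^*}(x)$ for every sign vector $x$ with $b+Ux=y$ and $\langle w,x\rangle>0$. Summing over $y\in\mathcal B$ and using Claims 3 and 4, we obtain
$$(1/4-o(1))\sum_{y\in\mathcal B}p(y)\le\varepsilon/(1-\delta).$$

Finally, generate a uniform profile from a fresh random frame. By Claim 3, the probability that this frame is good and the margins equal a given typical $y$ is at most $(1+o(1))p(y)$. Hence
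$$\Delta_n(f,\mathrm{MLE}_\pi)\le\delta+(1+o(1))\sum_{y\in\mathcal B}p(y)\le\delta+(4+o(1))\varepsilon.$$
The triangle inequality gives $\Delta_n(r,\mathrm{MLE}_\pi)\le(5+o(1))\varepsilon+\delta$, and (2) completes the proof. □

Some additive term is unavoidable, because the analogue of Theorem 1 for a single electorate size is false.

**Proposition 1** *For all $m\ge4$ and $n\ge2$, there are an outcome scoring rule $r$ and a GWMG-based rule $f$ such that $\Delta_n(r,f)=0$, but $\Delta_n(r,\mathrm{MLE}_\pi)>0$ for every pairwise-independent model $\pi$.*

**Proof:** We list the indices of the first four alternatives in a vote; the others follow in increasing order. Let
$$V_0=1234,\quad V_1=3124,\quad V_2=1342,\quad V_3=1324,\quad V_4=3142,$$
and let $P_i=(n-1)V_0+V_i$. Outcome $o_1$ receives 1 from $V_0$, receives $3/2-n$ from each of $V_1$ and $V_2$, and receives $-n$ from every other vote. Outcome $o_2$ always receives 0. On $n$-voter profiles, the rule selects $\{o_1\}$ at $P_0,P_1,P_2$ and $\{o_2\}$ elsewhere.

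Each of these three profiles is determined by its margins. Indeed, the margins force all voters to rank $c_i$ above $c_{i+1}$ for $i\ne2$, and at least $n-1$ voters to rank $c_2$ above $c_3$. Those voters cast $V_0$, and the margins then determine the remaining vote. So a suitable $f$ exists.

On the other hand, $T(P_1)+T(P_2)=T(P_3)+T(P_4)$. The log-likelihood ratio of a pairwise-independent model is a pairwise functional, so it cannot be positive at $P_1,P_2$ and negative at $P_3,P_4$. □

## 5 Preserving Weak Neutrality

The frame chosen in the last section breaks the symmetry among the alternatives. With more voters, we can use the orthogonal projection familiar from [5; 12] instead. This preserves symmetry and improves the constant. A weighted version of the projection handles nonuniform votes.

**Theorem 3** *Fix $m$ and a strictly positive distribution $\mu$ on $L(\mathcal X)$. To each outcome scoring function $s^*$, with rule $r$, we can assign a pairwise-independent model $\pi$ so that the following holds. For every $\eta>0$ there is $n_1=n_1(m,\mu,\eta)$ such that, for all $n\ge n_1$ and all GWMG-based rules $f$,*
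$$\Delta^\mu_n(r,\mathrm{MLE}_\pi)\le(2+\eta)\,\Delta^\mu_n(r,f)+e^{-n^{1/6}}.$$
*If $\mu$ is uniform and $s^*$ is weakly neutral, then $\pi$ is weakly neutral.*

**Proof:** Give $E$ the inner product $\sum_Vh(V)h'(V)/\mu(V)$, with norm $\|\cdot\|_\mu$, and let $\Pi$ be the orthogonal projection onto $N^\perp$. Note that $\mu\in N^\perp$. Apply Lemma 1 to $\ell_o=s^*_o\circ\Pi$, so that $\mathrm{MLE}_\pi(P)=r(\Pi P)$. The statement about weak neutrality follows as in Theorem 1. In the rest of the proof, asymptotic estimates depend only on $m$ and $\mu$.

Let $H$ be the random vector of vote counts. Let $G$ be the event that both $\|\Pi H-n\mu\|_\mu$ and $\|H-\Pi H\|_\mu$ are at most $n^{3/5}$. By Hoeffding's inequality, $G$ fails with probability $e^{-\Omega(n^{1/5})}$, which is at most $e^{-n^{1/6}}$ for large $n$.

For large $n$, every integer vector $h$ with $\nu(h)=n$ that obeys these two bounds is positive. Uniformly over such $h$, Stirling's formula gives
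$$\Pr[H=h]=(1+o(1))\,C_n\exp\Bigl(-\frac{\|\Pi h-n\mu\|_\mu^2+\|h-\Pi h\|_\mu^2}{2n}\Bigr),$$
where $C_n$ does not depend on $h$. The cubic error in the exponent is $O(n^{9/5}/n^2)$.

Condition on $G$ and on $\tau(H)=y$. This fixes $\Pi H$. The integer points of $N$ form a lattice $\Lambda$ of full rank in $N$. The vector $v=(H-\Pi H)/\sqrt n$ ranges over the points of a translate of $\Lambda/\sqrt n$ in $N$ that have norm at most $n^{1/10}$. Its probabilities are proportional to $(1+o(1))e^{-\|v\|_\mu^2/2}$.

The lattice cells have diameter $O(n^{-1/2})$, so the Gaussian density varies by a factor of $1+o(1)$ on each of these cells. The cells that meet a given hyperplane lie in a slab of Gaussian measure $o(1)$. Comparing sums with integrals, we find that every closed halfspace of $N$ with 0 on its boundary has conditional probability $1/2+o(1)$, uniformly in $y$ and in the halfspace.

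If $r(\Pi H)=f(y)$, then $\mathrm{MLE}_\pi$ and $f$ have the same conditional probability of differing from $r$. Otherwise, the convex set $\{v\in N:r(\Pi H+\sqrt n\,v)=f(y)\}$ misses 0, and so lies in such a halfspace. In that case $f$ differs from $r$ with conditional probability at least $1/2-o(1)$. In both cases, the conditional error of $\mathrm{MLE}_\pi$ is at most $2+o(1)$ times that of $f$. Averaging over $y$ and adding the probability that $G$ fails proves the theorem. □

The factor 2 is optimal for this construction. Take $\mu$ uniform and two outcomes with scores $\pm\langle v,\cdot\rangle$, where $0\neq v\in N$. The projected rule always ties, so its error tends to 1. A constant rule that selects one outcome has error tending to $1/2$.

The next proposition shows that the polynomial threshold of Theorem 2 cannot be combined with the weak neutrality of Theorem 3, whatever constant factor is allowed.

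**Proposition 2** *For every $k$ and all sufficiently large $m$, there are a weakly neutral outcome scoring rule $r$ and a constant rule $f$ such that, for all $n\le m^k$, we have $\Delta_n(r,f)\le1/m$, while $\Delta_n(r,\mathrm{MLE}_\pi)\ge1/2-1/m$ for every weakly neutral pairwise-independent model $\pi$.*

**Proof:** Landau [10] proved that the largest order of a permutation of $m$ elements is $e^{(1+o(1))\sqrt{m\ln m}}$. For large $m$, we can thus choose a permutation $M$ of $\mathcal X$ of order $j\ge m^{k+1}$. Each orbit of $M$ on $L(\mathcal X)$ has exactly $j$ elements. Number them $0,\dots,j-1$ in cyclic order, and let $\psi(V)$ be the number given to $V$.

Take two outcomes, and set $s^*(V,o_1)=\psi(M(V))$ and $s^*(V,o_2)=\psi(V)$. This function is weakly neutral. All but a fraction $1/j$ of the votes give $o_1$ one more point than $o_2$. Hence $r(P)=\{o_1\}$ with probability at least $1-n/j\ge1-1/m$, and we take $f\equiv\{o_1\}$.

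If $\pi$ is weakly neutral, then $\ln\pi(V|o_1)$ and $\ln\pi(V|o_2)$ have the same mean over $L(\mathcal X)$. Their difference therefore has the form $\langle a,\tau(V)\rangle$, which changes sign when $V$ is reversed. It follows that $\mathrm{MLE}_\pi(P)=\{o_1\}$ with probability at most $1/2$. □

## 6 Future Work

We have not optimized the exponent 12 or the factor 6 in Theorem 2, and our proof gives no explicit value for $n_0$. What is the least number of voters for which a constant factor is possible? The proof also uses the invariance of the uniform distribution under reversals and swaps. Does a polynomial threshold hold for other distributions, such as Mallows models? Finally, Theorem 1 usually leaves many extensions of the same rule, and it would be useful to find axioms on partial orders that select one of them.
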